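# Factorization of the Distribution of Multidimensional Discrete Scan Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We relate the discrete scan statistic $S$ with a rectangular window in dimension $d\ge2$ to the one-dimensional scan statistics $S_1,\dots,S_d$ obtained by moving the window along a single axis. For an i.i.d. Poisson field, with $Y$ the count in one window, we prove that
$$\mathbb P(S=k)\le \mathbb P(S_1=k)\cdots\mathbb P(S_d=k)\big/\mathbb P(Y=k)^{d-1}$$
at every level and for all parameter values. The same idea gives an approximation of $\mathbb P(S\ge k)$ that needs no simulation. For $k>\mu=\mathbb EY$, its relative error is at most $C_d\,\mu/(k-\mu)^2$, uniformly in the intensity, the window and the region. A weaker uniform bound holds for all log-concave laws on the nonnegative integers, provided that a Hellinger distance attached to the threshold is large. For Bernoulli and binomial fields, the relative error vanishes whenever the window volume and $(k-\mu)/\sqrt\mu$ both tend to infinity.

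## 1. Introduction

Let $d\ge2$, let $1\le m_j\le T_j$ be integers for $j\in\{1,\dots,d\}$, and put $V=m_1\cdots m_d$. Let $\{X_x: x\in\mathbb Z^d\}$ be independent, nonnegative integer valued random variables with a common nondegenerate mass function $f$ of finite mean. To each position $w\in\Gamma=\prod_j\{0,\dots,T_j-m_j\}$ we attach a window and its count,
$$W_w=w+\prod_{j=1}^d\{1,\dots,m_j\},\qquad Y_w=\sum_{x\in W_w}X_x .$$
The discrete scan statistic is
$$S=\max_{w\in\Gamma}Y_w. \tag{1.1}$$
We write $\mu=\mathbb EY_w$, $p(k)=\mathbb P(Y_w=k)$ and $u_k=(k-\mu)/\sqrt\mu$. Large values of $S$ are evidence of a local cluster, and calibrating the corresponding test requires the tail of $S$. See Glaz, Naus and Wallenstein (2001) for the theory and its applications.

No usable exact formula is known for $d\ge2$. In dimension three, Darling and Waterman (1986) treated completely filled Bernoulli windows, and Glaz, Guerriero and Sen (2010) proposed product and Poisson type approximations. Amărioarei and Preda (2013), following Haiman and Preda (2006), reduced the problem, with error bounds, to eight scan probabilities over smaller regions. These probabilities are still three-dimensional and must be simulated. In their tables, simulation accounts for most of the error.

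Explicit formulas are known in particular limits. Near a high maximum the field $Y_w$ is approximately a sum of $d$ independent processes, so asymptotic constants factorize over the axes. This idea appears in Hogan and Siegmund (1986), Aldous (1989), Loader (1991) and Alm (1997). Chan (2009) proved such a limit, without a rate, for marked Poisson fields whose intensity and threshold tend to infinity in a fixed ratio. In dimension one, Fang and Siegmund (2016) obtained rates, with constants depending on the law and on that ratio.

We show that in the Poisson model the factorization is an exact inequality, and we bound its defect with a constant depending only on $d$. A single estimate covers bounded counts, large deviations and the Gaussian regime, for windows of any size and proportions. We then prove a uniform approximate factorization for log-concave laws. To our knowledge, both the inequality and the uniform bounds are new.

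The inequality comes from counting the windows that are maximal along each axis separately. Independence of the coordinates of uniform points was already used for clustering probabilities by Naus (1965). Coordinatewise maxima were counted by Bhamidi, Dey and Nobel (2017) in a different problem, for submatrices of Gaussian matrices.

Section 2 states the results and proves the inequality. Section 3 establishes the error bounds. Section 4 gives a consequence for importance sampling, Section 5 contains a numerical comparison, and Section 6 concludes.

## 2. Methodology

Throughout, $c$ and $C$ are positive constants depending only on $d$ and, where one appears, on the order $q$ of a moment. We often use the inequality of Harris (1960): for independent variables, two events that are monotone in the same direction in each variable are positively correlated.

Say that a position $t$ *beats* $w$ if $Y_t>Y_w$, or if $Y_t=Y_w$ and $t$ precedes $w$ lexicographically. Call $w\in\Gamma$ a *peak* if it is not beaten by any $t\in\Gamma$ whose window meets $W_w$. For $p(k)>0$, put
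$$N(k)=\sum_{w\in\Gamma}\mathbb P(w\text{ is a peak}\mid Y_w=k).$$
Then $p(k)N(k)$ is the expected number of peaks of height $k$.

Let $S_j$ and $N_j(k)$ be the same objects when $\Gamma$ is replaced by one of its lines in direction $j$. They refer to an ordinary one-dimensional scan, with window $m_j$, of $T_j$ independent variables, each a sum of $V/m_j$ cells. Define
$$\Psi(n)=\sum_{k>n}p(k)\prod_{j=1}^dN_j(k),\qquad \varepsilon(k)=\left|\frac{N(k)}{N_1(k)\cdots N_d(k)}-1\right| . \tag{2.1}$$
Our approximation is $\mathbb P(S\le n)\approx e^{-\Psi(n)}$.

**Theorem 2.1.** *Let $f$ be a Poisson law. For all $k,n\ge0$,*
$$\mathbb P(S=k)\le\frac{\prod_j\mathbb P(S_j=k)}{p(k)^{d-1}},\qquad N(k)\le\prod_jN_j(k),\qquad \mathbb P(S>n)\le\Psi(n). \tag{2.2}$$
*If $k>\mu$, then $\varepsilon(k)\le Cu_k^{-2}$ and*
$$\mathbb P(S=k)\ge\left(1-Cu_k^{-2}\right)\mathbb P(S<k)\,\frac{\prod_j\mathbb P(S_j=k)}{p(k)^{d-1}}. \tag{2.3}$$

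The law $f$ is *log-concave* if its support is an interval and $f(x)^2\ge f(x-1)f(x+1)$. Examples are the Bernoulli, binomial, Poisson and geometric laws. For such $f$, let $f_\theta(x)\propto e^{\theta x}f(x)$ for those $\theta\ge0$ where this can be normalized. If the support is infinite, $f_\theta$ escapes to infinity as $\theta$ approaches the end of this range. If it is finite, let $f_\infty$ be the point mass at its maximum.

For $k>\mu$ with $p(k)>0$, there is thus a unique $\theta_k$ for which $f_{\theta_k}$ has mean $k/V$. Set
$$a(\theta,\theta')=V\Big(1-\sum_x\sqrt{f_\theta(x)f_{\theta'}(x)}\Big),\qquad a_k=a(0,\theta_k). \tag{2.4}$$
The function $\sqrt{a(\cdot,\cdot)}$ is a multiple of the Hellinger metric, and $a_k$ increases with $k$. For fixed $f$, the order of $a_k$ is $\min\{V,(k-\mu)^2/V\}$.

**Theorem 2.2.** *Let $k>\mu$ and $p(k)>0$.*

*(i) There is $a_0=a_0(d)$ such that, if $f$ is log-concave and $a_k\ge a_0$, then $\varepsilon(k)\le C\log a_k/\sqrt{a_k}$.*

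*(ii) For Bernoulli and binomial laws, $\varepsilon(k)\to0$ as $\min(u_k,V)\to\infty$, uniformly in all parameters other than $d$.*

**Theorem 2.3.** *Let $k=n+1>\mu$ and $p(k)>0$. The relative error*
$$\left|\frac{\mathbb P(S>n)}{1-e^{-\Psi(n)}}-1\right| \tag{2.5}$$
*is at most $Cu_k^{-2}$ in the Poisson model. It is at most $C\log a_k/\sqrt{a_k}$ under the assumptions of Theorem 2.2(i), and it tends to zero uniformly in the setting of Theorem 2.2(ii). In the Poisson model, if $\Lambda=\prod_j\lfloor T_j/m_j\rfloor\ge2$, then also*
$$\sup_{n\ge0}\left|\mathbb P(S\le n)-e^{-\Psi(n)}\right|\le\frac C{\log\Lambda}. \tag{2.6}$$

The starting point is the following observation.

**Lemma 2.4.** *In the Poisson model, given $Y_w=k$, the $d$ processes $(Y_{w+ie_j})_{i\in\mathbb Z}$ are independent.*

*Proof.* The $k$ events in $W_w$ are placed independently and uniformly in a product set, so all their coordinates are independent. Call the *$j$-th arm* the set of cells outside $W_w$ that are reached by moving the window in direction $j$. The $j$-th process depends only on the $j$-th coordinates of the $k$ events and on the $j$-th arm. The arms are disjoint. ∎

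*Proof of (2.2).* If $S=k$, the best position is also the best on each of the $d$ lines through it. Hence
$$\mathbb P(S=k)\le p(k)\sum_{w\in\Gamma}\prod_j\mathbb P(w\text{ is best on its line in direction }j\mid Y_w=k).$$
The $j$-th factor depends only on $w_j$, and its sum over $w_j$ is $\mathbb P(S_j=k)/p(k)$. This proves the first inequality.

Let $A_j$ be the event that $w$ is a peak of its line in direction $j$, and let $A=\bigcap_jA_j$. In the same way,
$$\sum_{w\in\Gamma}\mathbb P(A\mid Y_w=k)=\prod_jN_j(k). \tag{2.7}$$
Every peak satisfies $A$, and $S>n$ implies that there is a peak higher than $n$. This gives the other two inequalities. ∎

Given the cells of $W_w$, the events that $w$ is a peak and that all windows disjoint from $W_w$ have counts below $k$ are both decreasing. Harris's inequality gives $\mathbb P(S=k)\ge p(k)N(k)\mathbb P(S<k)$. Since $\mathbb P(S_j=k)\le p(k)N_j(k)$, Eq. (2.3) will follow from the bound on $\varepsilon(k)$.

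**Remark 2.5.** The numbers $N_j(k)$ can be computed exactly. Write $m=m_j$. Let $s_i$ be the count in the first $i$ slabs of the window, and let $b_i$ and $c_i$ be the counts gained by shifting it $i$ steps right and left. A peak of height $k$ means that $s_m=k$, that $b_i\le s_i$ for the allowed right shifts, and that $c_i+s_{m-i}<k$ for the allowed left shifts.

Given the law of a slab, a recursion on $(s_i,b_i,c_{m-i})\in\{0,\dots,k\}^3$ evaluates this probability in $O(mk^4)$ operations. The positions give fewer than $2m$ different values, whatever $T_j$ is.

**Remark 2.6.** The order $u_k^{-2}$ in the bound on $\varepsilon(k)$ cannot be lowered. Take $k=1$, $m_j=2$, $T_j$ large and $\mu\to0$. An event in a cell of $W_{w-e_1-e_2}$ lying outside $W_w$ and its arms prevents a peak, independently of $A$. Thus $\varepsilon(1)\ge c\mu$, while $u_1^{-2}\sim\mu$.

The condition $V\to\infty$ in Theorem 2.2(ii) is also needed. For a sparse Bernoulli field with a $2\times2$ window, $k=2$ and a large region, $N/(N_1N_2)$ tends to $(4/6)/(5/6)^2=24/25$.

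## 3. Computing the approximation error

### 3.1. The Poisson model: notation

Fix $w$ and $k>\mu$, and let $\mathbb P_k=\mathbb P(\cdot\mid Y_w=k)$. By Eq. (2.7), Theorem 2.1 follows from
$$\mathbb P_k(w\text{ is not a peak}\mid A)\le C\mu/(k-\mu)^2. \tag{3.1}$$

Rescale so that $w=0$ and the window is $W=[0,1]^d$. Under $\mathbb P_k$, the counts come from a point process $\Pi$ made of $k$ independent uniform points in $W$ and an independent Poisson process of intensity $\mu$ outside $W$. The competing windows are $t+W$ with $t\in\prod_j\Sigma_j$. Here $\Sigma_j\subset(-1,1)$ is a set of consecutive multiples of $1/m_j$ containing $0$. All shifts below belong to these sets.

Let $\alpha_j(s)$ and $\beta_j(s)$ be the numbers of points lost and gained by the shift $se_j$, and let $D_j=\alpha_j-\beta_j$. Then
$$A_j=\{D_j(s)\ge0\text{ for }s>0,\quad D_j(s)\ge1\text{ for }s<0\}.$$
The interval $[t_j,1+t_j]$ is $[0,1]$ plus a gained interval minus a lost interval, both of length $|t_j|$. Expanding the product of the $d$ indicators gives
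$$\Pi(t+W)=k-\sum_jD_j(t_j)+R(t),\qquad R(t)=\sum_E\pm\,\Pi(E(t)). \tag{3.2}$$
The last sum is over the *patterns* $E$: each side of the box $E(t)$ is full, gained or lost, and at least two sides are not full. The sign is determined by the parity of the number of lost sides.

On $A$, if $t$ beats $0$, then
$$R(t)\ge\max\Big\{1,\sum_jD_j(t_j)\Big\}. \tag{3.3}$$
Indeed, $R(t)\ge\sum_jD_j(t_j)\ge0$. If $R(t)=0$, then every $D_j(t_j)$ vanishes, so every $t_j\ge0$ and the tie is decided in favor of $0$.

A *scale* is a number $\tau\in\{1,\frac12,\frac14,\dots\}$ with $k\tau\ge1$. The smallest scale is denoted $\tau_*$. The scale of $s\neq0$ is the least scale $\tau\ge|s|$, so $|s|>\tau/2$ unless $\tau=\tau_*$.

### 3.2. The Poisson model: sparse windows

Suppose that $\mu\le\eta k$, where $\eta=\eta(d)\le3^{-d}/8$ is small. Let $F_j=\{\alpha_j(-1/m_j)\ge1\}$ if $-1/m_j\in\Sigma_j$, and let $F_j$ be the sure event otherwise. Then $A\subset F=\bigcap_jF_j$, and $\mathbb P_k(F_j)\ge\frac12\min(1,k/m_j)$.

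Define a law $\nu$ by modifying $\mathbb P_k$ independently on each axis where $F_j$ is not the sure event and $k\le m_j$. On such an axis, choose one of the $k$ points uniformly and resample its $j$-th coordinate uniformly in $[1-1/m_j,1]$. This has density $(m_j/k)\alpha_j(-1/m_j)$. Therefore
$$\mathbb P_k(\cdot\mid F)\le2^d\nu. \tag{3.4}$$

For a scale $\tau$, consider the points in $[-\tau,1+\tau]^d$, and define:

- $O_\tau$, the number of these points outside $W$;
- $U_\tau$ and $U'_\tau$, the numbers inside and outside $W$ with at least two coordinates within $\tau$ of $\{0,1\}$;
- $\ell_\tau$, the minimum over the $2d$ faces of the number of points of $W$ within $\tau/2$ of that face, with the convention $\ell_{\tau_*}=0$.

Suppose that $F$ holds, $t$ beats $0$, and $\max_j|t_j|$ has scale $\tau$. Then $O_\tau\ge\ell_\tau$. Also $O_\tau\ge1$: otherwise no point is gained or lost, and on $F$ this forces all $t_j\ge0$. If $A$ holds too, Eq. (3.3) gives $U_\tau+U'_\tau\ge1$.

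The variable $O_\tau$ is Poisson with mean at most $3^d\mu\tau\le k\tau/8$. Hence
$$\mathbb E_\nu[O_\tau2^{O_\tau}]\le C\mu\tau e^{k\tau/8},\qquad \mathbb E_\nu[U'_\tau2^{O_\tau}]\le C\mu\tau^2e^{k\tau/8}.$$
Under $\nu$, the coordinates of a given inside point are independent, and each is within $\tau$ of $\{0,1\}$ with probability at most $2\tau+1/k\le3\tau$. Given this point and the resampled indices, at least $k-2$ other coordinates on each axis are independent and uniform. Hence
$$\mathbb E_\nu[2^{-\ell_\tau}]\le Ce^{-k\tau/4},\qquad \mathbb E_\nu[U_\tau2^{-\ell_\tau}]\le Ck\tau^2e^{-k\tau/4}.$$
The inside and outside points are independent. Summing over scales, and taking $\eta$ small enough, we get
$$\mathbb P_k(\text{not a peak}\mid F)\le2^d\sum_\tau\mathbb E_\nu[O_\tau2^{O_\tau-\ell_\tau}]\le\frac{C\mu}k\le\frac12, \tag{3.5}$$
$$\mathbb P_k(A,\text{ not a peak}\mid F)\le2^d\sum_\tau\mathbb E_\nu[(U'_\tau+O_\tau U_\tau)2^{O_\tau-\ell_\tau}]\le\frac{C\mu}{k^2}.$$
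By Eq. (3.5), $\mathbb P_k(A\mid F)\ge\frac12$, and Eq. (3.1) follows.

### 3.3. The Poisson model: dense windows

Suppose now that $\eta k<\mu<k$, and put $b=(k-\mu)^2/k\le k$. It suffices to bound the left side of Eq. (3.1) by $C/b$, and we may assume that $b$ exceeds a large constant.

By Eq. (3.3), a better window requires near ties on two axes at once. To measure fluctuations and near ties, set
$$h_j(\tau)=1+\frac1{\sqrt{k\tau}}\max_{|s|\le\tau}\Big(\big|\alpha_j(s)-k|s|\big|+\big|\beta_j(s)-\mu|s|\big|\Big),$$
$$g_j(\tau)=\min\{D_j(s): s\ne0\text{ has scale }\tau\},\qquad \min\emptyset=\infty .$$

**Lemma 3.1.** *For $q\ge1$ and every scale $\tau$, we have $\mathbb E_k[h_j(\tau)^q\mid A_j]\le C$. If $\tau\le\frac14$ and $r\ge1$, then*
$$\mathbb E_k\big[h_j(\tau)^q\,\mathbf 1\{g_j(\tau)\le r\}\mid A_j\big]\le Cr/\sqrt{k\tau}.$$

*Proof.* We drop the index $j$. In the first three steps, $\alpha$ and $\beta$ are independent Poisson processes on $[0,\infty)$ with rates $k$ and $\mu$. Consider the random walk $\xi_i=\alpha(i/m)-\beta(i/m)$. Fix $\iota\in\{0,1\}$ and put
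$$B_n=\{\xi_i\ge\iota,\ 1\le i\le n\},\qquad\pi_n=\mathbb P(B_n),\qquad\phi_n(y)=\mathbb P(y+\xi_i\ge\iota,\ 1\le i\le n).$$
Let $H_n$ be the maximum of $|\alpha-\mathbb E\alpha|+|\beta-\mathbb E\beta|$ over the first $n$ steps. Let $\sigma_n=\sqrt{kn/m}$, $\chi_n=1+H_n/\sigma_n$ and $n_0=\lceil m/k\rceil$, so that $\sigma_n\ge1$ exactly when $n\ge n_0$.

*Step 1: changing the horizon.* Harris's inequality and the Markov property give
$$\pi_{n+n'}\ge\pi_n\,\mathbb P(\xi_n\ge y)\,\phi_{n'}(y). \tag{3.6}$$
For $n\ge n_0$ we have $\mathbb P(\xi_n\ge\mathbb E\xi_n+3\sigma_n)\ge c$. Indeed, a Poisson variable of mean at least $1$ exceeds its mean by three standard deviations with probability bounded below, and any Poisson variable is at most its mean with probability bounded below. Kolmogorov's inequality gives $\phi_n(3\sigma_n)\ge\frac12$. Thus $\pi_{2n}\ge c\pi_n$, and for an absolute constant $\gamma>0$,
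$$\pi_{n'}\ge c(n/n')^\gamma\pi_n,\qquad n'\ge n\ge n_0. \tag{3.7}$$

Let $n_0\le n\le M$ and $x\ge1$. Apply Eq. (3.6) with the lengths $\lceil x^2\rceil n$ and $M-n$. Together with Eq. (3.7), it gives
$$\phi_{M-n}(\mathbb E\xi_n+x\sigma_n)\le Cx^{2\gamma}\pi_M/\pi_n .$$
Consequently, for every nonnegative function $G$ of the first $n$ steps of $\alpha$ and $\beta$,
$$\mathbb E[G\mid B_M]\le C\,\mathbb E[G\chi_n^{2\gamma}\mid B_n]. \tag{3.8}$$

*Step 2: moments.* We claim that
$$\mathbb E[H_n^q\mid B_M]\le C(1+\sigma_n)^q,\qquad n\le M. \tag{3.9}$$
First let $M=n<2n_0$. If $k\ge m$, then $n=1$ and $\pi_1\ge c$, so the claim holds. If $k<m$, then $\sigma_n\le2$ and
$$\{\alpha(1/m)\ge\iota,\ \beta(n/m)=0\}\subset B_n\subset\{\alpha(1/m)\ge\iota\},$$
which again gives the claim.

For $M=n\ge2n_0$, cut the steps at the times $\lfloor n/2^i\rfloor$ until an initial block of length in $[n_0,2n_0)$ remains. Then $H_n$ is at most the sum of the fluctuations of the blocks. For each later block keep only the constraints preceding it, and for the initial block use the case just proved. By Eq. (3.7) and Doob's inequality, the $i$-th block from the end has conditional $q$-th moment at most $C2^{\gamma i}(2^{-i/2}\sigma_n)^q$. Minkowski's inequality proves the claim for $q>2\gamma$, hence for all $q$.

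Eq. (3.8) extends it to $n_0\le n\le M$. For $n<n_0$, use $H_n\le H_{\min(n_0,M)}$.

*Step 3: near ties.* Let $n_0\le n\le M$, and let $g$ be the minimum of $\xi_i$ over a set of indices in $(n/2,n]$. We claim that
$$\mathbb E[\chi_n^q\mathbf 1\{g\le r\}\mid B_M]\le Cr/\sigma_n. \tag{3.10}$$
By Eqs. (3.8) and (3.9), we may assume that $M=n$ and $\sigma_n\ge4$. Put $n_1=\lfloor n/4\rfloor$. Either $n_1\ge n_0$, or $n\le3$ and $n_0=1$. In both cases $\pi_n\ge c\pi_{n_1}$, with $\pi_0=1$.

Let $\kappa$ be the increment of $\alpha$ over the steps in $(n_1,\lfloor n/2\rfloor+1]$. It is Poisson with mean between $\sigma_n^2/4$ and $\sigma_n^2$. Write $H_n\le H'+H''$, where $H''$ is the fluctuation of $\alpha$ within this block and $H'$ comes from all other increments.

Given $\kappa=z$, the Dvoretzky–Kiefer–Wolfowitz inequality bounds the $L^q$ norm of $H''$ by $|z-\mathbb E\kappa|+C\sqrt z$. Stirling's formula gives $\mathbb P(\kappa=z)\le C\sigma_n^{-1}(1+|z-\mathbb E\kappa|/\sigma_n)^{-q}$. Therefore
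$$\sup_z\mathbb E\big[(1+H''/\sigma_n)^q\mathbf 1\{\kappa=z\}\big]\le C/\sigma_n .$$
The quantities $g-\kappa$, $H'$ and $\mathbf 1_{B_{n_1}}$ do not involve the increments of $\alpha$ in the block. Given them, the condition $0\le g\le r$ leaves at most $r+1$ values of $\kappa$. Thus
$$\mathbb E\big[\chi_n^q\mathbf 1\{g\le r\}\mathbf 1_{B_n}\big]\le\frac{Cr}{\sigma_n}\mathbb E\big[(1+H'/\sigma_n)^q\mathbf 1_{B_{n_1}}\big]\le\frac{Cr}{\sigma_n}\pi_{n_1},$$
which proves Eq. (3.10).

*Step 4: conditioning on the total.* Let $\mathcal G$ be generated by $\alpha(s)$ and $\beta(s)$ for the shifts $|s|\le\frac14$. Let $B\in\mathcal G$ be the event that the constraints of $A_j$ hold for these shifts. Let $\mathbb Q$ be the law under which the points of $W$ form a Poisson process of intensity $k$.

Under $\mathbb Q$, the positive and negative shifts give independent walks of the above kind. If $\tau\ne\tau_*$ and one side has a shift of scale $\tau$, the number $n$ of its shifts with $0<|s|\le\tau$ satisfies $k\tau/2\le\sigma_n^2\le k\tau$. If $\tau=\tau_*$, the second bound of the lemma follows from the first. So Eqs. (3.9) and (3.10) give both bounds under $\mathbb Q(\cdot\mid B)$, for $\tau\le\frac14$.

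The part of $[0,1]$ not explored by $\mathcal G$ has length $l\ge\frac12$. If $z$ points lie in the explored part, then on $\mathcal G$
$$\frac{d\mathbb P_k}{d\mathbb Q}=\frac{\mathbb P(\mathrm{Pois}(kl)=k-z)}{\mathbb P(\mathrm{Pois}(k)=k)}\le C.$$
Choose a constant $K$ with $\mathbb Q(h(\frac14)\le K\mid B)\ge\frac12$. For large $k$, the density is at least $c$ on $\{h(\frac14)\le K\}$. Hence $\mathbb P_k(B)\ge c\,\mathbb Q(B)$, and both bounds pass to $\mathbb P_k(\cdot\mid B)$.

Given $\mathcal G$, the remaining inside points are uniform in the unexplored part, so $\mathbb E_k[h(1)^q\mid\mathcal G]\le Ch(\frac14)^q$. This handles the scales $\frac12$ and $1$. Finally, $D(s)\ge\sqrt k\,(\sqrt b/4-h(1))$ for $|s|>\frac14$. So $\mathbb P_k(A_j\mid B)\ge\frac12$ for large $b$, which completes the proof. ∎

We next control $R$. Let $\mathcal F_j$ be generated by the unordered set of $j$-th coordinates of the points in $W$ and in the $j$-th arm, and let $\mathcal F=\bigvee_j\mathcal F_j$. The $\mathcal F_j$ are independent under $\mathbb P_k$. Since $A_j\in\mathcal F_j$, they remain independent given $A$.

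Fix scales $\tau_1\ge\tau_2=\dots=\tau_d$, and put $v=k\tau_1\tau_2$ and $h=\prod_jh_j(\tau_j)$. For a pattern $E$, let $\bar n_E(t)$ be the volume of $E(t)$ multiplied by $k$ if no side is gained, and by $\mu$ otherwise. With maxima taken over $|t_j|\le\tau_j$, define
$$\Delta=\sum_E\max_t|\Pi(E(t))-\bar n_E(t)|,\qquad U=\sum_E\max_t\Pi(E(t)).$$

**Lemma 3.2.** *For integers $q\ge2$, we have $\mathbb E_k[\Delta^q\mid\mathcal F]\le C(1+\sqrt v)^qh^q$. If $v\le1$, then $\mathbb E_k[U^q\mid\mathcal F]\le Cvh^q$.*

*Proof.* Fix $E$ and the signs of the $t_j$, and let $J$ be the set of sides that are not full. Given $\mathcal F$, the count $\Pi(E(t))$ has one of three laws.

- If no side is gained, it is the size of the intersection of independent uniform subsets of $\{1,\dots,k\}$ of sizes $\alpha_j(t_j)$, $j\in J$.
- If only side $j$ is gained, it is binomial with parameters $\beta_j(t_j)$ and $\prod_{i\in J\setminus\{j\}}|t_i|$.
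- Otherwise it is Poisson with mean $\bar n_E(t)$.

Let $M(t)$ be its conditional mean. We have $\alpha_j,\beta_j\le k\tau_jh_j(\tau_j)$ and $\prod_{j\in J}\tau_j\le\tau_1\tau_2$. Replacing factors one at a time gives
$$M(t)\le vh,\qquad|M(t)-\bar n_E(t)|\le dh\sqrt v .$$
In the first two cases the count is a sum of negatively associated indicators (Joag-Dev and Proschan, 1983). In all cases, therefore, its moment generating function and factorial moments are at most those of a Poisson variable with the same mean. It follows that $\|\Pi-M\|_q\le C(1+\sqrt M)$ and $\mathbb E\Pi^q\le C(M+M^q)$. The count increases with each $|t_j|$, so this proves the bound on $U$.

It remains to maximize $|\Pi-M|$ over $t$. This difference is a rectangular partial sum of an array that is exchangeable in each index separately. The index in direction $j$ is the rank of the coordinate, counted from the face, when those coordinates are recorded in $\mathcal F$. Otherwise it is the number of the slab of cells.

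For the partial sums $Z_l$ of $n$ exchangeable vectors in a normed space,
$$\Big\|\max_{l\le n}|Z_l|\Big\|_q\le8\,\big\||Z_{\lceil n/2\rceil}|\big\|_q .$$
For $l\ge n/2$ this is Doob's inequality for the reverse martingale $Z_l/l$. For $l<n/2$, write $Z_l=Z_n-(Z_n-Z_l)$ and reverse the order of the vectors. Apply this bound in each direction in turn, using the maximum norm in the remaining directions. We are left with a single centered count of the above kind, with mean at most $vh$. ∎

*Proof of (3.1) for dense windows.* Suppose that $A$ holds and $t$ beats $0$. By Eq. (3.3), at least two coordinates of $t$ are nonzero. At the cost of a factor $d^2$, assume that $|t_1|\ge|t_2|$ are the two largest, with scales $\tau_1$ and $\tau_2$. Put $\Theta=h+\Delta/(1+\sqrt v)$.

The signed sum of the $\bar n_E(t)$ equals $(k-\mu)\big[\prod_j(1-|t_j|)-1+\sum_j|t_j|\big]$. So Eq. (3.2) gives
$$0\le\Pi(t+W)-k\le-(k-\mu)|t_1|+C\sqrt{k\tau_1}\,\Theta,\qquad R(t)\le C(k-\mu)\tau_1\tau_2+\Delta. \tag{3.11}$$
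The first inequality implies $\Theta\ge c\sqrt{1+b\tau_1}$; for $\tau_1=\tau_*$ this holds trivially. Since $(k-\mu)\tau_1\tau_2\le\sqrt v\sqrt{b\tau_1}$, the second inequality and Eq. (3.3) then give
$$U\ge1,\qquad g_1(\tau_1),\ g_2(\tau_2)\le C(1+\sqrt v)\Theta .$$
Lemma 3.2 yields
$$\mathbb E_k[\Theta^6\mathbf 1\{U\ge1\}\mid\mathcal F]\le C\min(1,v)h^{12}.$$
For $v\le1$ we used here that $\Theta\le ChU$ on $\{U\ge1\}$.

Let $\tau_1\le\frac14$. Split according to $2^l\le\Theta<2^{l+1}$, apply Markov's inequality given $\mathcal F$, and then apply Lemma 3.1 on the independent axes. Given $A$, the probability that such a $t$ exists is at most
$$C\sum_{2^l\ge c\sqrt{1+b\tau_1}}2^{-6l}\min(1,v)\,\frac{(1+\sqrt v)^2\,4^l}{k\sqrt{\tau_1\tau_2}}\le\frac{C\sqrt{\tau_1\tau_2}}{(1+b\tau_1)^2}.$$
The sum over dyadic $\tau_2\le\tau_1$, and then over $\tau_1$, is at most $C/b$.

For the shifts with $|t_1|>\frac14$, use Eq. (3.11) with all $\tau_j=1$. It forces $\Theta\ge c\sqrt b$, while $\mathbb E_k[\Theta^2\mid A]\le C$ by the two lemmas. These shifts also contribute at most $C/b$. This proves Eq. (3.1) and Theorem 2.1. ∎

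### 3.4. Log-concave laws

Lemma 2.4 is no longer available. We first factorize under an exponential change of measure, using likelihood ratios in the spirit of Siegmund and Yakir (2000). We then return to a fixed level by monotonicity.

For a set of cells $E$, put $L(E)=\prod_{x\in E}f_\theta(X_x)/f(X_x)$, and let $\rho=1-a(0,\theta)/V$.

**Lemma 3.3.** *Let $E(t)=\prod_jE_j(t_j)$, where $t$ ranges over a finite box and each family of finite sets $E_j(\cdot)$ is monotone. If $\zeta=(1-\rho)\max_t|E(t)|\le\frac12$, then $\mathbb E\max_tL(E(t))\le1+C\sqrt\zeta$.*

*Proof.* Orient each coordinate so that the sets increase. Then $M(t)=\rho^{-|E(t)|}\sqrt{L(E(t))}$ has mean one and is a martingale in each coordinate, for the filtration generated by whole slabs. Also $\mathbb EM(t)^2=\rho^{-2|E(t)|}\le(1-\zeta)^{-2}$. Doob's inequality, applied once per coordinate, gives $\|\max_t|M(t)-1|\|_2\le C\sqrt\zeta$. Finally, $L\le M^2$. ∎

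For a box of positions $\prod_j\{0,\dots,n_j-1\}$ with $n_j\le m_j$, split the $j$-th side of $W_w$ as
$$\{w_j+1,\dots,n_j-1\}\cup\{n_j,\dots,m_j\}\cup\{m_j+1,\dots,m_j+w_j\}. \tag{3.12}$$
This cuts $W_w$ into $3^d$ parts of the form considered in Lemma 3.3. Parts of different types use disjoint sets of cells. We call a part the *core*, a *face* or an *edge* when it has zero, one or at least two sides different from the middle interval.

*Proof of Theorem 2.2(i).* Write
$$a=a_k,\qquad\delta=\frac{\log a}{\sqrt a},\qquad\epsilon=\frac{(2d+2)\log a}a,\qquad r_j=\lfloor\epsilon m_j\rfloor .$$
In Steps 1 to 4, $\theta$ is finite and $a(\theta,\theta_k)\le2\log a$. For large $a$, the triangle inequality gives $a/2\le a(0,\theta)\le2a$.

Let $L_w=L(W_w)$ and $d\mathbb Q_w=L_w\,d\mathbb P$. The variable $L_w$ is a strictly increasing function of $Y_w$. Let $p_\theta$ be the law of $Y_w$ under $\mathbb Q_w$. Then
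$$\bar N(\theta):=\sum_{w\in\Gamma}\mathbb Q_w(w\text{ is a peak})=\sum_yp_\theta(y)N(y).$$
Define $\bar N_j(\theta)$ in the same way.

*Step 1: distant competitors.* Call $t$ *near* $w$ if $|t_j-w_j|\le r_j$ for all $j$. The other positions whose windows meet $W_w$ can be covered by $Ca^d$ boxes with $n_j-1\le m_j/(4a)$, in such a way that all windows of a box miss a common set of at least $\epsilon V$ cells of $W_w$. For such a box $B$,
$$\mathbb Q_w\Big(\max_BY_t\ge Y_w\Big)\le\mathbb E\sqrt{L_w\max_BL_t}\le C\rho^{\epsilon V}\le Ca^{-d-1}.$$
For the middle inequality, each missed cell contributes a factor $\rho$. The remaining expectation is at most $(\mathbb E\max_BL_t)^{1/2}\le C$, by Cauchy–Schwarz, Eq. (3.12) and Lemma 3.3.

The event that $t$ does not beat $w$ is increasing in the cells of $W_w$ and decreasing in the others. By Harris's inequality, for any set of positions, ignoring the competitors that are not near changes the $\mathbb Q_w$-probability of a peak by a factor $1+O(1/a)$.

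*Step 2: small boxes.* For a box $B$ of positions with sides $\mathbf n=(n_1,\dots,n_d)$, put
$$\Omega(\mathbf n)=\mathbb E\max_BL_w,\qquad\Omega^*(\mathbf n)=\sum_{w\in B}\mathbb Q_w(\text{no near }t\in B\text{ beats }w).$$
Let $\Omega_j(n_j)$ and $\Omega_j^*(n_j)$ be their values when all other sides equal $1$.

Suppose that $n_j\le5r_j+1$ for all $j$. Then all windows of $B$ overlap, and $\Omega(\mathbf n)=\sum_w\mathbb Q_w(w\text{ is best in }B)$. By Step 1, $\Omega^*=(1+O(1/a))\Omega$.

Using Eq. (3.12), write $L_w=L^{\rm core}L_w^{\rm edge}\prod_jG_j(w_j)$, where $G_j$ collects the two faces of direction $j$. These $d+2$ processes are independent and have mean one at every position. Each edge has at most $25\epsilon^2V$ cells, so $\mathbb E\max_wL_w^{\rm edge}\le1+C\delta$ by Lemma 3.3. Hence
$$\prod_j\mathbb E\max G_j\le\Omega(\mathbf n)\le(1+C\delta)\prod_j\mathbb E\max G_j .$$
The lower bound comes from choosing $w$ to maximize the $G_j$. Restricting $w$ to the $j$-th axis gives the same bounds for $\Omega_j(n_j)$ in terms of $\mathbb E\max G_j$. Thus
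$$\Omega^*(\mathbf n)=(1+O(\delta))\prod_j\Omega_j^*(n_j). \tag{3.13}$$

*Step 3: arbitrary boxes.* If $r_j=0$, then $\Omega^*$ is proportional to $n_j$. If $r_j\ge1$, it is affine in $n_j$ for $n_j\ge2r_j$, because lengthening the box only adds interior layers. For $n_j>5r_j+1$, therefore,
$$\Omega^*|_{n_j}=(1-y)\,\Omega^*|_{2r_j}+y\,\Omega^*|_{5r_j},\qquad y=\frac{n_j-2r_j}{3r_j}, \tag{3.14}$$
and the same identity holds for $\Omega_j^*$.

A line of $5r_j$ positions contains two blocks of $2r_j$ positions that are not near each other. Applying Step 1 to their union gives $\Omega_j^*(5r_j)\ge\Omega_j(5r_j)\ge\frac32\Omega_j^*(2r_j)$. It follows that
$$|1-y|\,\Omega_j^*(2r_j)+y\,\Omega_j^*(5r_j)\le6\,\Omega_j^*(n_j). \tag{3.15}$$
Expand $\Omega^*-\prod_j\Omega_j^*$ in each long direction, using proportionality or Eq. (3.14). By Eq. (3.15), Eq. (3.13) holds for all boxes. With Step 1, we obtain
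$$\bar N(\theta)=(1+O(\delta))\prod_j\bar N_j(\theta). \tag{3.16}$$

*Step 4: changing $\theta$.* Under $\mathbb Q_0$, the sequence $\log(L_{ie_j}/L_0)$, $0\le i\le m_j$, is a random walk. The identity of Spitzer (1956) gives, for the coefficients of degree at most $m_j$,
$$\sum_{n\ge0}\Omega_j(n+1)z^n=\exp\sum_{i\ge1}\frac{z^i}i(1+v_i),$$
where $v_i=\mathbb E\max(L_0,L_{ie_j})-1$ is the total variation distance between $\mathbb Q_0$ and $\mathbb Q_{ie_j}$.

This distance can be computed on the symmetric difference of the two windows, where each law tilts $iV/m_j$ cells. If $\theta'$ is another parameter in our range, the triangle inequality and the Hellinger bound on total variation give
$$|v_i-v_i'|\le2\sqrt{2i\,a(\theta,\theta')/m_j}\le C\sqrt{i\log a/m_j}.$$
Since $\Omega_j$ is increasing, comparing coefficients shows that $\log\Omega_j(n+1)$ changes by at most $\sum_{i\le n}|v_i-v_i'|/i$. For $n\le5r_j$, this is $O(\delta)$. Steps 1 and 3 then give
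$$\bar N_j(\theta')=(1+O(\delta))\bar N_j(\theta). \tag{3.17}$$

*Step 5: fixing the level.* By continuity, Eqs. (3.16) and (3.17) extend to the parameter $\infty$ when the support is finite and $a(\infty,\theta_k)\le\log a$. If $\theta_k=\infty$, Eq. (3.16) is the assertion, so let $\theta_k<\infty$.

We use the theorem of Efron (1965): for independent log-concave variables, the conditional expectation of an increasing function given their sum increases with the sum. It shows that $N(y)$ and $N_j(y)$ are nondecreasing.

Choose $\theta_-<\theta_k<\theta_+$ with $a(\theta_\pm,\theta_k)=\log a$. If no such finite $\theta_+$ exists, the support is finite and we take $\theta_+=\infty$. For finite $\theta_\pm$, the ratio $p_{\theta_\pm}(y)/p_{\theta_k}(y)$ is monotone in $y$. At $y=k$ it equals
$$\exp\{-V\,\mathrm{KL}(f_{\theta_k}\|f_{\theta_\pm})\}\le e^{-2a(\theta_k,\theta_\pm)}=a^{-2}.$$
Therefore
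$$(1-a^{-2})N(k)\le\bar N(\theta_+),\qquad\bar N(\theta_-)\le N(k)+a^{-2}\bar N(\theta_k).$$
The first inequality is immediate when $\theta_+=\infty$. The same inequalities hold for each $N_j$. By Eqs. (3.16) and (3.17), both $N(k)$ and $\prod_jN_j(k)$ equal $(1+O(\delta))\prod_j\bar N_j(\theta_k)$. ∎

### 3.5. Binomial laws

*Proof of Theorem 2.2(ii).* Consider any sequence of models with $f=B(r,p_0)$ and $u_k,V\to\infty$. Multiplying the Hellinger affinities of the $r$ trials gives $a_k\ge\frac14\min\{V,(\sqrt k-\sqrt\mu)^2\}$. By part (i), it suffices to treat subsequences on which $a_k$ is bounded. On these,
$$(\sqrt k-\sqrt\mu)^2=u_k^2\big/\big(1+\sqrt{k/\mu}\big)^2$$
is bounded. Hence $k/\mu\to\infty$, $k$ is bounded and $\mu\to0$.

Take a Poisson field with cell mean $rp_0/(1-p_0)$, and give its points independent uniform labels in $\{1,\dots,r\}$. Conditioning on the absence of two points with the same cell and label in $[-1,2]^d$ produces the binomial field there.

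Under both $\mathbb P_k$ and $\nu$, two given inside points share a cell with probability $1/V$. So a collision has probability $O(k^2/V+\mu)\to0$. By Eqs. (3.4) and (3.5), this remains true given that $w$ is a peak. The same argument on one axis applies given $A_j$. Thus $N(k)$ and each $N_j(k)$ are asymptotic to their Poisson counterparts, and Theorem 2.1 applies. ∎

### 3.6. From peaks to the distribution

*Proof of Theorem 2.3.* Let $Z=\sum_wI_w$, where $I_w$ indicates that $w$ is a peak higher than $n$. Then $\{S\le n\}=\{Z=0\}$ and $\mathbb EZ=\sum_{y>n}p(y)N(y)$. Let $\bar p$ be the probability that some window in a block of $m_1\times\dots\times m_d$ positions has count above $n$. Such a block contains at most one peak.

The variable $I_w$ is independent of the family of $I_t$ outside a neighborhood $\mathcal N_w$ covered by $6^d$ blocks. The Chen–Stein bound of Arratia, Goldstein and Gordon (1989) reads
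$$|\mathbb P(Z=0)-e^{-\mathbb EZ}|\le\min\Big(1,\frac1{\mathbb EZ}\Big)\sum_w\Big(\sum_{t\in\mathcal N_w}\mathbb EI_w\,\mathbb EI_t+\sum_{t\in\mathcal N_w\setminus\{w\}}\mathbb EI_wI_t\Big).$$
Each inner sum is at most $6^d\bar p\,\mathbb EI_w$. For the second, note that another peak has a window disjoint from $W_w$. Given the cells of $W_w$, the existence of such a window with count above $n$ is increasing, while $I_w$ is decreasing. Hence
$$|\mathbb P(S\le n)-e^{-\mathbb EZ}|\le C\bar p\min(1,\mathbb EZ). \tag{3.18}$$

To bound $\bar p$, take $\theta=\theta_k$ and $I=V\,\mathrm{KL}(f_{\theta_k}\|f)\ge2a_k$. On $\{Y_t\ge k\}$ we have $L_t\ge e^I$. Cut the block into $C(1+a_k)^d$ boxes with $n_j-1\le m_j/(4a_k)$. Lemma 3.3 and Markov's inequality give
$$\bar p\le C(1+a_k)^de^{-I}\le Ce^{-I/2}\le Ce^{-a_k}.$$
For Poisson and binomial laws, $I\ge k\log(k/\mu)-k+\mu$ and $a_k\le V(1-f_{\theta_k}(0))\le k$. If $\mu\le e^{-2}k$, this gives $\bar p\le Ck^d(e\mu/k)^k\le C\mu/k^2$. Otherwise $I\ge cu_k^2$. In both cases $\bar p\le Cu_k^{-2}$.

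Let $\bar\varepsilon=\sup_{y\ge k}\varepsilon(y)$. As $u_y$ and $a_y$ increase with $y$, Theorems 2.1 and 2.2 bound $\bar\varepsilon$ as they bound $\varepsilon(k)$. We have $|\mathbb EZ-\Psi(n)|\le\bar\varepsilon\Psi(n)$. If $\bar\varepsilon\le\frac12$, Eq. (3.18) gives
$$|\mathbb P(S\le n)-e^{-\Psi(n)}|\le C(\bar p+\bar\varepsilon)\min(1,\Psi(n)),$$
which proves the claims on Eq. (2.5). In the Poisson model with bounded $u_k$, the claim follows directly from $\mathbb P(S>n)\le\min(1,\Psi(n))$.

For Eq. (2.6), we may assume that $\Lambda$ is large. Put $u=\frac12\sqrt{\log\Lambda}$. The thresholds with $u_{n+1}>u$ are already covered. If there are others, let $n_1$ be the largest and put $k=n_1+1$. We have $u_{k+1}\le3u_k$ when $\mu\le\frac12$, and $u_{k+1}\le u_k+\sqrt2$ otherwise. So $u_k\ge u/3$, and the error at $n_1$ is at most $C/\log\Lambda$.

The law $\mathrm{Pois}(k)$ gives mass at least $\frac12$ to $[k,\infty)$, and its divergence from $\mathrm{Pois}(\mu)$ is at most $u_k^2$. The entropy inequality then gives $\mathbb P(Y_w\ge k)\ge\frac14e^{-2u_k^2}\ge\frac14\Lambda^{-1/2}$. There are $\Lambda$ disjoint windows, so $\mathbb P(S\le n_1)\le e^{-\sqrt\Lambda/4}$. Both terms in Eq. (2.6) are thus at most $C/\log\Lambda$ at $n_1$, and by monotonicity for all $n\le n_1$. ∎

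## 4. Simulation by importance sampling

Naiman and Priebe (2001) write the tail of $S$ as the Bonferroni bound times a correction factor, which they simulate. In the Poisson model, $\Psi(n)$ can replace the Bonferroni bound.

Let $Z'$ be the number of positions with count above $n$ that are peaks along all $d$ axes. By Eq. (2.7), $\mathbb EZ'=\Psi(n)$. By the proof of Lemma 2.4, the following steps sample from the law $Z'\,d\mathbb P/\Psi(n)$.

1. Draw $k>n$ and $w$ with probability proportional to $p(k)\prod_j\mathbb P(A_j\mid Y_w=k)$.
2. Independently for each axis $j$, draw the slab counts in the window and the $j$-th arm, given $Y_w=k$ and $A_j$.
3. Match the coordinates of the $k$ inside points by uniform permutations, place the points of the arms uniformly in their slabs, and fill the other cells from $f$.

The estimator $\Psi(n)/Z'$ is unbiased for $\mathbb P(S>n)$ and is at most $\Psi(n)$. By Theorem 2.3, once $u_{n+1}$ exceeds a constant depending on $d$, its relative variance is at most
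$$\frac{\Psi(n)}{\mathbb P(S>n)}-1\le C\left(u_{n+1}^{-2}+\Psi(n)\right). \tag{4.1}$$
It therefore vanishes as $u_{n+1}\to\infty$ and $\Psi(n)\to0$, uniformly in the window size.

## 5. Numerical values for the Poisson model

We use the Poisson example in Table 4 of Amărioarei and Preda (2013), with $d=3$, $m_j=4$, $T_j=84$ and cell mean $0.025$.

Keeping only the two adjacent competitors on a line can only increase $N_j(k)$. Let $\alpha\sim B(k,\frac14)$ and $\beta\sim\mathrm{Pois}(0.4)$ be independent, and put $x_k=\mathbb P(\alpha>\beta)$ and $y_k=\mathbb P(\alpha\ge\beta)$. Negative association of the multinomial law and Eq. (2.2) give
$$\mathbb P(S>n)\le\sum_{k>n}e^{-1.6}\frac{1.6^k}{k!}\left(79x_ky_k+x_k+y_k\right)^3. \tag{5.1}$$

Table 1 compares this bound, rounded upward, with the published values.

**Table 1.** Bounds and estimates for $\mathbb P(S>n)$. The last two columns are from Amărioarei and Preda (2013).

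| $n$ | Bonferroni bound | Bound (5.1) | Simulation of the whole region | Approximation ± total error |
|---|---|---|---|---|
| 11 | 0.0718 | 0.0517 | 0.049053 | 0.049803 ± 0.003488 |
| 12 | 0.00875 | 0.00673 | 0.006376 | 0.006548 ± 0.000367 |
| 13 | 0.000992 | 0.000804 | 0.000782 | 0.000790 ± 0.000038 |
| 14 | 0.000105 | 0.0000888 | 0.000088 | 0.000089 ± 0.000003 |

In each row, the deterministic bound lies below the upper end of the error interval obtained from $10^5$ replications.

## 6. Conclusions

For a Poisson field, one-dimensional computations give a conservative p-value for the multidimensional scan test at all parameter values. They also give an approximation with relative error $O(\mu/(k-\mu)^2)$, uniformly in the window and the region. Under the conditions of Theorem 2.2, the approximation extends to log-concave laws, including the Bernoulli and binomial models.

The upper bound (2.2) is explicit, but the constants in the error bounds were not evaluated. At a fixed significance level, those bounds may decrease only logarithmically with the size of the region, so simulation remains useful when higher precision is needed. We do not know whether the exact inequality (2.2) holds for Bernoulli fields.

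## References

Aldous, D. (1989). *Probability Approximations via the Poisson Clumping Heuristic*. Springer.

Alm, S. E. (1997). On the distributions of scan statistics of a two-dimensional Poisson process. *Adv. Appl. Probab.* 29.

Amărioarei, A. and Preda, C. (2013). Approximation for the distribution of three-dimensional discrete scan statistic. arXiv preprint.

Arratia, R., Goldstein, L. and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.* 17.

Bhamidi, S., Dey, P. S. and Nobel, A. B. (2017). Energy landscape for large average submatrix detection problems in Gaussian random matrices. *Probab. Theory Related Fields* 168.

Chan, H. P. (2009). Maxima of moving sums in a Poisson random field. *Adv. Appl. Probab.* 41. arXiv:0708.2764.

Darling, R. W. R. and Waterman, M. S. (1986). Extreme value distribution for the largest cube in a random lattice. *SIAM J. Appl. Math.* 46.

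Efron, B. (1965). Increasing properties of Pólya frequency functions. *Ann. Math. Statist.* 36.

Fang, X. and Siegmund, D. (2016). Poisson approximation for two scan statistics with rates of convergence. *Ann. Appl. Probab.* 26. arXiv:1403.4692.

Glaz, J., Guerriero, M. and Sen, R. (2010). Approximations for a three dimensional scan statistic. *Methodol. Comput. Appl. Probab.* 12.

Glaz, J., Naus, J. and Wallenstein, S. (2001). *Scan Statistics*. Springer.

Haiman, G. and Preda, C. (2006). Estimation for the distribution of two-dimensional discrete scan statistics. *Methodol. Comput. Appl. Probab.* 8.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56.

Hogan, M. L. and Siegmund, D. (1986). Large deviations for the maxima of some random fields. *Adv. Appl. Math.* 7.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables, with applications. *Ann. Statist.* 11.

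Loader, C. R. (1991). Large-deviation approximations to the distribution of scan statistics. *Adv. Appl. Probab.* 23.

Naiman, D. Q. and Priebe, C. E. (2001). Computing scan statistic p values using importance sampling, with applications to genetics and medical image analysis. *J. Comput. Graph. Statist.* 10.

Naus, J. I. (1965). Clustering of random points in two dimensions. *Biometrika* 52.

Siegmund, D. and Yakir, B. (2000). Tail probabilities for the null distribution of scanning statistics. *Bernoulli* 6.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* 82.
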